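# Constant Approximation in Polynomial Time for k-Center and Soft k-Supplier with Cluster-Wise Size Bounds, up to 1±ε Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *balanced $k$-supplier* problem, we are given clients $C$ and facility locations $L$ in a metric space, and $k$ intervals $[\ell_i,r_i]$. The task is to divide the clients into $k$ clusters, the $i$-th of size in $[\ell_i,r_i]$, and to choose a facility for each cluster, so that the largest distance from a client to its facility is minimized. Several clusters may use the same location (*soft assignment*). The *$k$-center* version has $L=C$. The non-uniform $r$-gather and $r$-capacity problems are special cases.

Goyal and Jaiswal gave tight approximations for these problems in time exponential in $k$. In polynomial time, no constant factor is possible with exact size bounds unless $\mathsf P=\mathsf{NP}$. We show that an arbitrarily small relaxation of the bounds is enough:

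- For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $O(1)$-approximation in which the $i$-th cluster has between $\lfloor(1-\varepsilon)\ell_i\rfloor$ and $\lceil(1+\varepsilon)r_i\rceil$ clients. The factor is large, but it is an absolute constant, independent of $\varepsilon$.
- The same result holds with any number $m$ of outliers. Neither $k$ nor $m$ is exceeded.
- For $k$-center, the result also holds when the centers must be distinct.

We know of no earlier polynomial-time approximation for non-uniform cluster-wise lower bounds. For upper bounds alone, the known factors were $O(\log n/\varepsilon)$ with violation $1+\varepsilon$ and $\tilde O(1/\varepsilon)$ with violation $2+\varepsilon$.

## 1 Introduction

This paper is about the following problem.

**Definition 1.1 (Balanced $k$-Supplier).** Let $C$ and $L$ be finite sets of clients and facility locations in a metric space $(\mathcal X,d)$. Let $0\le \ell_i\le r_i$ be integers for $i\in[k]$. Find a partitioning $O_1,\dots,O_k$ of $C$ with $\ell_i\le|O_i|\le r_i$, and facilities $f_1,\dots,f_k\in L$, that minimize $\max_i\max_{c\in O_i}d(c,f_i)$.

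The facilities need not be distinct. This is the *soft assignment* version, and the *hard assignment* version requires distinct facilities. The case $L=C$ is the *balanced $k$-center* problem. Taking every $r_i=|C|$ gives the *$r$-gather* problem, and taking every $\ell_i=0$ gives the *$r$-capacity* problem. Taking $\ell_i=r_i$ prescribes all cluster sizes.

The bounds belong to the clusters and not to the locations. For example, we may own $k$ servers, each with its own range of acceptable loads, and have to decide which server goes where.

Goyal and Jaiswal [12] studied these three problems in their framework for constrained clustering. They obtained factors $3$ for $k$-supplier and $2$ for $k$-center in time $k^{O(k)}n^{O(1)}$. Their table of polynomial-time results has no entry for the non-uniform version of any of the three. This raises the question of what can be done when $k$ is large.

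Some relaxation is unavoidable, because matching cluster sizes to well-separated groups of clients is strongly $\mathsf{NP}$-hard. We use the two-sided form of the relaxation of Chakrabarty, Krishnaswamy and Kumar [5], including their rounding to integers.

**Definition 1.2 ($(\alpha,\varepsilon)$-Approximation).** Let $OPT$ be the optimal cost under the exact size bounds. A solution is an *$(\alpha,\varepsilon)$-approximation* if its cost is at most $\alpha\cdot OPT$ and
$$\lfloor(1-\varepsilon)\ell_i\rfloor\le|O_i|\le\lceil(1+\varepsilon)r_i\rceil\qquad\text{for all } i\in[k].$$

Throughout, the instance is assumed to be feasible, and $n=|C|+|L|+k$.

**Theorem 1 (Main Result).** *There is an absolute constant $\alpha$ such that, for every $\varepsilon\in(0,1)$, the balanced $k$-supplier problem with soft assignment has a deterministic $(\alpha,\varepsilon)$-approximation algorithm with running time $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$.*

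Thus greater accuracy in the sizes costs running time only. The proof gives $\alpha=6\cdot10^5$, which we have not tried to optimize. Unless $\mathsf P=\mathsf{NP}$, we can neither take $\varepsilon=0$ nor make the running time polynomial in $1/\varepsilon$ (Section 5).

### 1.1 Balanced Clustering With Outliers

**Definition 1.3 (Balanced Outlier $k$-Supplier).** The input also contains an integer $m\ge0$. The clusters $O_1,\dots,O_k$ must be disjoint and contain all but at most $m$ clients. The size bounds and the cost are as before. An $(\alpha,\varepsilon)$-approximation must also leave out at most $m$ clients.

The algorithm of [12] takes time $(k+m)^{O(k)}n^{O(1)}$ for this problem. Our running time is the same as without outliers.

**Theorem 2 (Main Result).** *Theorem 1 holds for the balanced outlier $k$-supplier problem with soft assignment, with the same constant and running time.*

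**Corollary 2.1.** *For $k\le |C|$, the balanced outlier $k$-center problem with hard assignment has a $(2\alpha,\varepsilon)$-approximation with the same running time.*

*Proof.* The soft optimum is at most the hard optimum. Apply Theorem 2 and move the center of each non-empty cluster to one of its own clients. This at most doubles the cost. Give unused points to the empty clusters. ∎

Theorem 1 is the case $m=0$, so we prove only Theorem 2. If a client pays $d(\cdot,\cdot)^z$, as in [12], the same solution has factor $\alpha^z$.

## 2 Related Work

Table 1 lists the results for non-uniform cluster-wise bounds.

| Constraints | Outliers | Factor | Violation | Time | Source |
|---|---|---|---|---|---|
| Lower and upper bounds | yes | $3$ ($2$ for $k$-center) | none | $(k+m)^{O(k)}n^{O(1)}$ | [12] |
| Upper bounds | no | $O(\log n/\varepsilon)$ | $1+\varepsilon$ | polynomial | [5] |
| Upper bounds | no | $\tilde O(1/\varepsilon)$ | $2+\varepsilon$ | polynomial | [5] |
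| Lower and upper bounds | yes | $O(1)$ | $1\pm\varepsilon$ | polynomial | Theorem 2 |

**Table 1:** Results for soft assignment and fixed $\varepsilon$. Violated bounds are rounded outward to integers.

The closest work is [5], where the $r$-capacity problem is called *heterogeneous capacitated $k$-center*. Its authors show that their method, which uses convex relaxations of the feasible supplies of capacities, cannot reach violation $1+\varepsilon$. They also treat $k$-supplier with hard assignment, which we do not. There they obtain factor $O(1)$ with violation $O(\log n)$ in polynomial time, and factor $O(\log n/\varepsilon)$ with violation $1+\varepsilon$ in quasi-polynomial time. Filtser and Gadekar [10] give $\mathsf{FPT}$ approximations for cluster-wise capacities under general norms of the radii.

When the bounds are attached to locations, constant factors without violation are known for upper bounds [15, 7, 2, 8], for lower bounds [1], and for upper bounds together with one common lower bound [9]. These algorithms do not have to decide where each bound is used.

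We borrow several ideas. The threshold graph is due to Hochbaum and Shmoys [13]. Moving load along a spanning tree is standard for capacitated $k$-center [15, 2], and the greedy choice of well-separated large facilities is as in [8]. Our dynamic program combines the scale-by-scale method for related machines [14, 3] with an interval recursion in the style of Baptiste [4]. Guessing a rounded monotone sequence is familiar from ordered optimization [6]. We also use the slot rounding of Shmoys and Tardos [17], a discrete analogue of Moser's interpolation between densities [16], and a final flow computation as in [12].

## 3 Notations

For a function $g$ on clients, $g(S)=\sum_{c\in S}g_c$. Let $\delta$ be the largest power of two with $\delta\le\varepsilon/128$.

If all $\ell_i=0$ and $m\ge|C|$, the empty solution is optimal. Otherwise $OPT$ is a client–facility distance, and we try every such distance $\tau$. Let $G$ be the bipartite graph on disjoint copies of $C$ and $L$ that joins $c$ to $f$ when $d(c,f)\le\tau$. Delete the isolated vertices, and reduce $m$ by the number of deleted clients. If $m$ becomes negative, discard $\tau$.

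In Sections 3 and 4, *distance* means distance in $G$. The set of clients within distance $r$ of a vertex or set $v$ is $N_r(v)$. For a facility $f$, we write $N(f)=N_1(f)$ and $\deg f=|N(f)|$.

Let $J=\lfloor\log_2|C|\rfloor$. A size in $[2^j,2^{j+1})$ has *level* $j$. For $0\le j\le J$, consider the subgraph formed by the facilities of degree at least $2^j$ and their edges. Its connected components are the *$j$-components*. A $j$-component is *heavy* if it has at least $2^j/\delta$ clients, and *light* otherwise.

For $j'\le j$, every $j$-component lies in a $j'$-component. If the former is heavy, so is the latter. A cluster of level $j$ and cost at most $\tau$ lies, together with its facility, in one $j$-component.

We use $x_{c,j}$ for the fraction of client $c$ that is served at level $j$ by clusters whose locations are not yet fixed. For $\lambda>0$, the *truncated mass* of $S\subseteq C$ is
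$$\mu_\lambda(S)=\sum_{c\in S}\Big(1-\sum_jx_{c,j}+\sum_jx_{c,j}\min\{1,\lambda/2^j\}\Big).$$
Note that $\mu_\lambda(S)/\lambda$ is non-increasing in $\lambda$.

## 4 Algorithm for Balanced Outlier k-Supplier

A light component has room for few clusters of its level, and we place these exactly. In a heavy component, a few clusters too many or too few can be compensated by slightly resizing the others. This leads to the following object.

**Definition 4.1 (Relaxed Solution).** A relaxed solution has a real size $s_i\in[(1-2\delta)\ell_i,(1+3\delta)r_i]$ for every $i\in[k]$, and numbers $o_c,x_{c,j}\ge0$. Each index with $s_i>0$ is either *rigid* or *fluid*. The following conditions hold.

- **(R1)** Each rigid index has a facility $f_i$ and a set $O_i\subseteq N(f_i)$ of $s_i$ clients. These sets are disjoint. Their clients are called rigid and have $o_c=x_{c,j}=0$. Every other client has $o_c+\sum_jx_{c,j}=1$. Also, $o(C)\le m$.
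- **(R2)** If $x_{c,j}>0$, then $c$ lies in a heavy $j$-component.
- **(R3)** Let $X_j=\sum_c\sum_{j'\le j}x_{c,j'}$. The fluid sizes sum to $X_J$. For every $j$, the fluid sizes below $2^{j+2}$ sum to at least $X_j$.
- **(R4)** Every facility $f$ satisfies $\mu_{\deg f}(N_5(f))\ge\deg f$.

Condition (R4) prevents a region from being served only by tiny fractions of much larger clusters. Such a region could lose all its service in the rounding.

The algorithm has two parts, proved in Sections 4.1 and 4.2.

**Lemma 3.** *In time $n^{O(\delta^{-1}\log(1/\delta))}$, we can either compute a relaxed solution or conclude that $\tau<OPT$.*

**Lemma 4.** *Given a relaxed solution, we can compute in polynomial time a solution of cost at most $6\cdot10^5\,\tau$, with at most $m$ outliers and with sizes as in Definition 1.2.*

Theorem 2 follows by applying Lemma 4 to the smallest $\tau$ for which Lemma 3 returns a relaxed solution.

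### 4.1 Computing a Relaxed Solution

When $\tau\ge OPT$, let $\mathbb O^*$ be an optimal solution. We use it only to show that the search below succeeds.

**Pieces.** A *piece* of level $j$ is a light $j$-component $K$ such that either $j=0$ or the $(j-1)$-component containing $K$ is heavy. We write $j(K)=j$. Every light $j$-component lies in a piece of level at most $j$.

Pieces are disjoint. Indeed, if pieces of levels $j<j'$ met, the first would contain a heavy $(j'-1)$-component and so be heavy. Let $C_0$ be the set of clients in no piece. All components that contain a client of $C_0$ are heavy.

Call a level-$j$ cluster of $\mathbb O^*$ *rigid* if its $j$-component is light, and *fluid* otherwise. Then:

$(*)$ A rigid cluster of level $j$ lies in a piece $K$ with $j(K)\le j$. A fluid cluster of level $j$ meets only pieces $K$ with $j(K)>j$.

For the second statement, if $j(K)\le j$ then the cluster's $j$-component lies inside $K$ and is light.

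We handle $C_0$ by a linear program and the pieces by a dynamic program. They communicate through a guess.

**Profiles.** Split each interval $[2^j,2^{j+1})$, $0\le j\le J$, into $1/\delta$ half-open intervals of equal length. The non-empty sets of integers so obtained, together with $\{0\}$, are the *classes*. There are $O(\delta^{-1}\log n)$ classes. Any $v\le v'$ in one class satisfy $v'\le(1+\delta)v$.

A *profile* consists of an integer $m_0\in[0,m]$ and integers $0\le a_j\le b_j\le P$ for $0\le j\le J$, where $P=|C_0|-m_0$. We require $a_J=P$ and
$$b_j-a_j\le\delta\min\{a_j,\;P-b_j\}.\tag{1}$$
Let $V_j$ count the clients of $C_0$ that lie in clusters of $\mathbb O^*$ of level at most $j$. A profile is *correct* if $\mathbb O^*$ has exactly $m_0$ outliers in $C_0$ and $a_j\le V_j\le b_j$ for all $j$.

**Lemma 5.** *We can list $n^{O(1/\delta)}$ profiles such that one of them is correct when $\tau\ge OPT$.*

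*Proof.* Guess $m_0$ and, for every $j$, the classes of $V_j$ and of $P-V_j$. These form two monotone sequences of length $J+1$, so there are $2^{O(\delta^{-1}\log n)}$ guesses. Let $[a_j,b_j]$ be the set of integers $v$ such that $v$ and $P-v$ lie in the guessed classes. Then $b_j\le(1+\delta)a_j$ and $P-a_j\le(1+\delta)(P-b_j)$, which gives (1). Discard the guesses that do not give a profile. The true guess remains, since $V_J=P$ forces $a_J=P$. ∎

**The linear program.** Call a facility $f$ *exposed* if it is in no piece and $N_3(f)$ meets no piece $K$ with $2^{j(K)}>\deg f$. For each $c\in C_0$, take a variable $o_c\ge0$, and a variable $x_{c,j}\ge0$ for each $j$ such that $c$ lies in a $j$-component. For a given profile, the constraints are
$$
\begin{aligned}
&o_c+\textstyle\sum_jx_{c,j}=1&&\text{for every }c\in C_0,\\
&o(C_0)=m_0,\\
&\textstyle\sum_{c\in C_0}\sum_{j'\le j}x_{c,j'}\le b_j&&\text{for every }j,\\
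&\mu_{\deg f}(N_3(f)\cap C_0)\ge\deg f&&\text{for every exposed }f.
\end{aligned}
$$

**Lemma 6.** *The linear program of a correct profile is feasible.*

*Proof.* Set $o_c=1$ for the outliers of $\mathbb O^*$, and $x_{c,j}=1$ if the cluster of $c$ has level $j$. Only the last constraint needs checking.

Let $f$ be exposed. If $N(f)$ met a piece $K$, then $2^{j(K)}\le\deg f$, and $f$ would belong to $K$. Hence $N(f)\subseteq C_0$.

If every cluster meeting $N(f)$ has a level $j$ with $2^j\le\deg f$, then each client of $N(f)$ contributes $1$, and we are done. Otherwise, some cluster $O$ meeting $N(f)$ has $2^j>\deg f$. It lies in $N_3(f)$, and it is fluid because it meets $C_0$. By $(*)$ and the definition of exposed, it meets no piece. It therefore contributes $|O|\cdot\deg f/2^j\ge\deg f$. ∎

**Plans.** A *configuration* of a piece $K$ consists of disjoint clusters and a set of outliers among the other clients of $K$. Each cluster has at least $2^{j(K)}$ clients and lies in $N(f)$ for some $f\in K$. The remaining clients of $K$ are *residual*. If $j(K)=0$, no client may be residual.

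Index $i$ *accepts* a class if that class meets $[\ell_i,r_i]$. A *plan* consists of a configuration for every piece, a multiset of positive integers below $2^{J+1}$ called *fluid sizes*, and some zeros. Let $\Phi_j$ be the sum of the fluid sizes of level at most $j$. Let $\rho_j$ count the residual clients in pieces of level at most $j+1$. A plan must satisfy:

- **(P1)** The configurations have at most $m-m_0$ outliers in total.
- **(P2)** $\Phi_j\ge a_j+\rho_j$ for every $j$, with equality for $j=J$.
- **(P3)** The cluster sizes of the configurations, the fluid sizes and the zeros are matched bijectively to $[k]$, so that every index accepts the class of its size.

For a correct profile, $\mathbb O^*$ gives a plan. Its rigid clusters and outliers give the configurations, its fluid clusters give the fluid sizes, and its empty clusters give the zeros. By $(*)$, the fluid clusters of level at most $j$ contain all the clients counted by $V_j$ and by $\rho_j$. For $j=J$ they contain no others. This gives (P2).

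**Lemma 7.** *Given a profile, we can find a plan, if one exists, in time $n^{O(\delta^{-1}\log(1/\delta))}$.*

The proof is a dynamic program, given in Appendix A.

**Proof of Lemma 3.** For every listed profile, solve the linear program and search for a plan. If $\tau\ge OPT$, both succeed for the correct profile. We show that whenever both succeed, we obtain a relaxed solution.

The indices matched to clusters of the configurations are rigid. On $C_0$, use the solution of the linear program. In a piece $K$, set $o_c=1$ for outliers and $x_{c,j(K)-1}=1$ for residual clients. Conditions (R1) and (R2) hold. Moreover, $X_j\le b_j+\rho_j$, and $W:=X_J=P+\rho_J=\Phi_J$.

For (R3), lay the fluid sizes along $[0,W]$ as consecutive intervals, in non-decreasing order. Apply the increasing bijection
$$\psi(y)=y+\delta\min\{y,W-y\}$$
of $[0,W]$, and let $s_i$ be the new length of the interval of index $i$. Each length changes by a factor in $[1-\delta,1+\delta]$. Together with (P3), this puts every $s_i$ in the required range. The sizes that had level at most $j$ are now below $2^{j+2}$, and their sum is
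$$\psi(\Phi_j)\ge\psi(a_j+\rho_j)\ge a_j+\rho_j+\delta\min\{a_j,P-a_j\}\ge b_j+\rho_j\ge X_j,$$
by (P2) and (1).

For (R4), there are three cases.

1. If $f$ is exposed, the linear program gives the condition.
2. If $f$ lies in a piece $K$, then $N(f)\subseteq K$ and $2^{j(K)-1}<\deg f$. Thus $\mu_{\deg f}(N(f))=\deg f$.
3. Otherwise, there is a facility $g$ in a piece, within distance $4$ of $f$, with $\deg g>\deg f$. Case 2 and the monotonicity of $\mu_\lambda/\lambda$ give $\mu_{\deg f}(N(g))\ge\deg f$. Finally, $N(g)\subseteq N_5(f)$. ∎

### 4.2 Conversion: Relaxed Solution to Clustering

We now prove Lemma 4. Placing the fluid clusters creates errors of order $2^j$ at level $j$. To change the sizes only slightly, we must share each error among about $2^j/\delta$ clients, and these may be far apart. Sending clients there directly would make the factor depend on $\varepsilon$. Instead, we keep enough service everywhere along the way, so that the error can be passed on by many clients that each move a constant distance.

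**Hubs and blocks.** Let $R=91$. Scan the facilities in non-increasing order of degree, and make a facility a *hub* if it is at distance more than $2R$ from all earlier hubs. The *zones* $Z_u=N_R(u)$ of the hubs are disjoint.

Every facility is within distance $2R$ of a hub of at least the same degree. So we can give each client $c$ a *home*: a hub within distance $2R+1$ whose degree is at least that of every neighbor of $c$. For a set $Q$ of hubs, $C(Q)$ is the set of clients with home in $Q$.

Join two hubs $u,v$ if their distance is at most $4R+4$, by an edge of weight $\min\{\deg u,\deg v\}$. Let $\mathcal F$ be a maximum-weight spanning forest, with each tree rooted arbitrarily. Let $U_u$ be the set of hubs in the subtree rooted at $u$.

A *$j$-block* is a component of $\mathcal F$ restricted to the hubs of degree at least $2^j$. By maximality, the $j$-blocks are also the components of the whole hub graph restricted to these hubs. Two clients with a common neighbor have equal or adjacent homes. Hence the clients of a $j$-component have their homes in a single $j$-block.

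**Lemma 8.** *For every hub $u$ and $\lambda=\deg u/8$, we have $\mu_\lambda(Z_u)\ge8\lambda$.*

*Proof.* If no $c\in N(u)$ has $x_{c,j}>0$ with $2^j>\lambda$, then $\mu_\lambda(N(u))=\deg u=8\lambda$. Otherwise, fix such $c$ and $j$, and let $K$ be the $j$-component of $c$.

Suppose that $K$ has a client outside $Z_u$. A path in $K$ from $c$ to that client contains facilities at each of the eight distances $2,14,\dots,86$ from $u$. These facilities $f$ have degree at least $2^j>\lambda$. Their sets $N_5(f)$ are disjoint subsets of $Z_u$. By (R4) and monotonicity, each set has $\mu_\lambda\ge\lambda$.

Suppose instead that all clients of $K$ lie in $Z_u$. Let $j'\ge j$ be the largest level with $x_{c',j'}>0$ for some $c'\in K$. By (R2), $K$ contains a heavy $j'$-component, so it has at least $2^{j'}/\delta$ clients. Each of them contributes at least $\lambda/2^{j'}$. The total is at least $\lambda/\delta\ge8\lambda$. ∎

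**Tiles and groups.** A *tile* is a pair $p=(c,j)$ with $x_{c,j}>0$, and its length is $x_{c,j}$. For a $j$-block $Q$, the *group* $(j,Q)$ consists of the tiles $(c,j)$ with $c\in C(Q)$. We consider only non-empty groups.

By (R2), every group has $|C(Q)|\ge2^j/\delta$. The blocks containing a given hub shrink as $j$ grows. Bounding each denominator by that of the group with the largest $j$, we get for every client $c$
$$\sum_{(j,Q):\,c\in C(Q)}\frac{2^j}{|C(Q)|}\le2\delta.\tag{2}$$

Lay the tiles along $[0,X_J]$, group by group in non-decreasing order of $j$. Within a group, order the tiles by the position of their clients' homes in a preorder of $\mathcal F$. A *run* is a set of consecutive tiles in one group.

Along the same line, lay a *segment* of length $s_i$ for each fluid index, in non-decreasing order of length. Let $\omega_{i,p}$ be the length of the overlap of segment $i$ with tile $p$. By (R3),
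$$\omega_{i,(c,j)}>0\quad\Longrightarrow\quad s_i<4\cdot2^j.\tag{3}$$

A *placement* puts every fluid index $i$ on a tile $p=(c,j)$ with $\omega_{i,p}>0$. We then say that $i$ is placed at $c$, and we let $f_i$ be any neighbor of $c$.

The *error* of a run is the total size placed on it minus its length. Only segments that cross an end of the run contribute, and there are at most two of them. In particular, the error $e_{j,Q}$ of a whole group satisfies
$$|e_{j,Q}|\le8\cdot2^j.\tag{4}$$

**Where the errors will go.** A segment *straddles* if it overlaps more than one group. Let $\sigma_c$ be $1-o_c$ minus the overlap of the tiles of $c$ with straddling segments. Thus $\sigma_c$ is the part of $c$ that belongs to rigid clusters and non-straddling segments.

Fix a group $(j,Q)$. We bound the straddling overlap of the clients in $C(Q)$. Each group $(j',Q')$ has straddling overlap at most $8\cdot2^{j'}$, and only groups with $Q'\cap Q\ne\emptyset$ matter.

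- Those with $j'\ge j$ have $Q'\subseteq Q$. Summing (2) over $c\in C(Q)$ shows that they contribute at most $16\delta|C(Q)|$.
- There is at most one for each $j'<j$. Together they contribute at most $8\cdot2^j\le8\delta|C(Q)|$.

Therefore $o(C(Q))+\sigma(C(Q))\ge(1-24\delta)|C(Q)|\ge|C(Q)|/2$.

Call the group *sparse* if $o(C(Q))\ge|C(Q)|/4$. Otherwise call it *dense*; then $\sigma(C(Q))\ge|C(Q)|/4$. A sparse group will absorb its error in the outliers, and a dense group in the cluster sizes. This classification does not depend on the placement, which lets us keep the outlier bound exactly.

**Lemma 9.** *In polynomial time we can find a placement such that*

1. *the errors of the sparse groups have a non-negative sum, and*
2. *for every hub $u$, the number of rigid clients in $Z_u$, plus $o(Z_u)$, plus the total size placed at clients of $Z_u$, is at least $\deg u/8$.*

*Proof.* Give each *entry* $(i,p)$ with $\omega_{i,p}>0$ the weight $\omega_{i,p}/s_i$. The entries of each index have total weight $1$. For each hub $u$, list the entries whose tile belongs to a client of $Z_u$, in non-increasing order of $s_i$. Cut this list into *slots* of weight $1$, splitting entries where necessary. The last slot may be incomplete.

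Consider all non-negative reweightings of the entries in which every index and every complete slot has total weight $1$. Each entry has one index and lies in at most one slot, because the zones are disjoint. So the constraint matrix is totally unimodular, and the vertices of this polytope are placements.

The sum in item 1 is an affine function of the weights, and it is $0$ at the original weights. A vertex that maximizes it satisfies item 1.

For item 2, put $\lambda=\deg u/8$ and give entry $(i,p)$ the value $\min\{s_i,\lambda\}$. The entry chosen in a complete slot is worth at least the original weighted value of the next slot. The weighted value of the first slot is at most $\lambda$. Hence the size placed in $Z_u$ is at least
$$\sum_{c\in Z_u}\sum_{j,i}\omega_{i,(c,j)}\min\{1,\lambda/s_i\}-\lambda\;\ge\;\frac14\sum_{c\in Z_u}\sum_jx_{c,j}\min\{1,\lambda/2^j\}-\lambda,$$
where we used (3). Adding the rigid clients and $o(Z_u)$ gives at least $\mu_\lambda(Z_u)/4-\lambda$. This is at least $\lambda$ by Lemma 8. ∎

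Fix this placement, and give arbitrary facilities to the indices with $s_i=0$. All facilities are now chosen. The next two lemmas show that a good assignment of clients exists.

**Resizing.** For each client $c$, define
$$\theta_c=\sum_{\substack{(j,Q)\text{ dense}\\c\in C(Q)}}\frac{e_{j,Q}}{\sigma(C(Q))},\qquad\theta'_c=\sum_{\substack{(j,Q)\text{ sparse}\\c\in C(Q)}}\frac{e_{j,Q}}{o(C(Q))}.$$
By (2) and (4), both have absolute value at most $64\delta\le1/2$. We make three changes.

- Put $o'_c=(1-\theta'_c)o_c$.
- For a rigid index, put $s'_i=\sum_{c\in O_i}(1-\theta_c)$.
- For a fluid index, put $s'_i=\sum_p\omega'_{i,p}$. Here $\omega'_{i,p}=\omega_{i,p}$ if segment $i$ straddles, and $\omega'_{i,(c,j)}=(1-\theta_c)\omega_{i,(c,j)}$ otherwise.

Indices of size zero keep $s'_i=0$. Every size changes by a factor in $[1-64\delta,1+64\delta]$. The total outlier mass falls by the sum of the errors of the sparse groups. By the choice of $\delta$ and Lemma 9,
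$$(1-\varepsilon)\ell_i\le s'_i\le(1+\varepsilon)r_i\quad\text{for all }i,\qquad o'(C)\le m.\tag{5}$$

Let $\nu_c$ be the mass that must now be delivered at client $c$:
$$\nu_c=o'_c+(1-\theta_c)\cdot[c\text{ is rigid}]+\sum_{i\text{ placed at }c}s'_i.$$

**Lemma 10.** *Every hub $u$ satisfies*
$$\nu(Z_u)\ge\deg u/16\qquad\text{and}\qquad\big|\,\nu(C(U_u))-|C(U_u)|\,\big|\le40\deg u.$$
*If $u$ is a root, then $\nu(C(U_u))=|C(U_u)|$. In particular, $\nu(C)=|C|$.*

*Proof.* The first bound follows from Lemma 9, since resizing keeps at least half of each term.

For each group, define two functions supported on $C(Q)$. The first is
$$D_{j,Q}(c)=\sum_{i\text{ placed on }(c,j)}s'_i-\sum_i\omega'_{i,(c,j)}.$$
The second is $\kappa_{j,Q}(c)=e_{j,Q}\,\sigma_c/\sigma(C(Q))$ for a dense group, and $\kappa_{j,Q}(c)=e_{j,Q}\,o_c/o(C(Q))$ for a sparse group.

The definition of $\sigma_c$ gives
$$(1-\theta_c)\cdot[c\text{ is rigid}]+\sum_{i,j}\omega'_{i,(c,j)}=1-o_c-\theta_c\sigma_c.$$
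Substituting this in $\nu_c$, we obtain
$$\nu_c-1=\sum_{(j,Q)}\big(D_{j,Q}(c)-\kappa_{j,Q}(c)\big).$$

A non-straddling segment contributes zero to the total of $D_{j,Q}$, and straddling segments were not resized. So $D_{j,Q}$ has total $e_{j,Q}$, as does $\kappa_{j,Q}$. A group therefore contributes zero to $\nu(C(U_u))-|C(U_u)|$ whenever $Q$ lies inside $U_u$ or is disjoint from it. This settles the case of a root.

Any other block $Q$ contains both $u$ and its parent, since it is connected in $\mathcal F$. There is at most one such group for each $j$, and it has $2^j\le\deg u$. Its tiles with clients in $C(U_u)$ form a run, by the choice of preorder. Only the at most two segments crossing the ends of this run contribute to $D_{j,Q}(C(U_u))$. Each contributes at most $s'_i\le6\cdot2^j$ in absolute value. Also, $|\kappa_{j,Q}(C(U_u))|\le8\cdot2^j$ by (4). Summing $20\cdot2^j$ over all $j$ with $2^j\le\deg u$ gives at most $40\deg u$. ∎

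So the imbalance across each edge of $\mathcal F$ is at most a constant times both the number of clients and the mass $\nu$ in a nearby zone. We now turn this into a bound on how far any client must move.

**Lemma 11.** *Let $\Delta=10R+8$. Every $S\subseteq C$ satisfies $|S|\le\nu(N_{641\Delta}(S))$.*

*Proof.* Let $S^+=N_\Delta(S)$, and let $H$ be the set of hubs within distance $5R+4$ of $S$. Then $S\subseteq C(H)\subseteq S^+$.

Let $\partial$ be the set of non-root hubs $u$ such that exactly one of $u$ and its parent lies in $H$. The indicator of $H$ is a sum of indicators of whole trees and of the sets $U_u$ for $u\in\partial$, the latter with signs $\pm1$. Lemma 10 therefore gives
$$|S|\le|C(H)|\le\nu(S^+)+40\sum_{u\in\partial}\deg u.\tag{6}$$

The two ends of an edge of $\mathcal F$ are within distance $4R+4$. Hence each $u\in\partial$ is at distance more than $R$ and at most $9R+8$ from $S$. The zones of these hubs are thus disjoint subsets of $S^+\setminus S$.

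For $t=0,\dots,640$, put $\gamma_t(c)=(640-t)+t\nu_c$. Since $|Z_u|\ge\deg u$ and $\nu(Z_u)\ge\deg u/16$, we have $\gamma_t(Z_u)\ge40\deg u$. So (6) implies
$$|S|+\gamma_t(S)\le\nu(S^+)+\gamma_t(S^+).$$
With $\eta_t(c)=(641-t)+t\nu_c$, this says that $\eta_t(S)\le\eta_{t+1}(N_\Delta(S))$ for every $S$. Applying it for $t=0,\dots,640$ in turn gives $641\,|S|\le641\,\nu(N_{641\Delta}(S))$. ∎

**Proof of Lemma 4.** By Lemma 11 and the max-flow min-cut theorem, every client can spread one unit over the clients within distance $641\Delta$, so that each $c$ receives at most $\nu_c$. Since $\nu(C)=|C|$, each $c$ receives exactly $\nu_c$.

Divide the mass received at $c$ according to the terms of $\nu_c$: among the outliers, the rigid cluster of $c$, and the indices placed at $c$. This gives a fractional assignment in which index $i$ receives exactly $s'_i$, from clients within distance $641\Delta+1=588{,}439$ of $f_i$. The unassigned mass is $o'(C)$.

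Now build a flow network in which every client sends one unit, either to an index $i$ with $f_i$ within this distance or to an outlier node. The outlier node may receive at most $m$. Index $i$ must receive between $\lfloor(1-\varepsilon)\ell_i\rfloor$ and $\lceil(1+\varepsilon)r_i\rceil$. By (5), the fractional assignment is a feasible flow. All bounds are integers, so we can compute a feasible integral flow in polynomial time. By the triangle inequality, the resulting clustering has cost at most $588{,}439\,\tau$. ∎

## 5 Hardness: The Size Bounds Must Be Relaxed

The unconstrained problems are special cases of ours. So for any $\varepsilon$, factors below $3$ for $k$-supplier and below $2$ for $k$-center are $\mathsf{NP}$-hard [13]. The need to relax upper bounds was observed in [5]. We record the argument for both kinds of bounds.

**Theorem 12.** *Let $\alpha\ge1$ be any constant. Unless $\mathsf P=\mathsf{NP}$, neither the $r$-gather nor the $r$-capacity $k$-center problem has an $(\alpha,\varepsilon)$-approximation algorithm with running time polynomial in $n$ and $1/\varepsilon$. In particular, neither has a polynomial-time $\alpha$-approximation with exact bounds.*

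*Proof.* Take a 3-Partition instance $w_1,\dots,w_{3q}$ with sum $qB$ and $B/4<w_i<B/2$. This problem is strongly $\mathsf{NP}$-hard [11]. Put $k=3q$, $g=k+1$ and $\varepsilon=1/(gB)$. Create $q$ sites with $gB$ clients each. Distinct clients are at distance $1$ within a site and $\alpha+1$ across sites. Use $gw_i$ as the $i$-th lower bound or the $i$-th upper bound, according to the problem.

A 3-partition gives a solution of cost at most $1$. Conversely, consider a solution of cost at most $\alpha$ with sizes as in Definition 1.2. Each cluster lies in one site and misses its bound by at most $1$.

Since $g>k$, in the $r$-capacity case the numbers $w_i$ of the clusters in each site sum to at least $B$. In the $r$-gather case, all clusters are non-empty, and these numbers sum to at most $B$ in each site. In either case, the total $qB$ forces every sum to equal $B$, which gives a 3-partition. ∎

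## 6 Conclusion

With soft assignment, the non-uniform $r$-gather, $r$-capacity and balanced $k$-supplier problems have polynomial-time constant-factor approximations once the size bounds are relaxed by any fixed factor $1\pm\varepsilon$ and rounded outward. This holds with any number of outliers, and the constant does not depend on $\varepsilon$.

Our constant is far from the factors $3$ and $2$ that are achievable in $\mathsf{FPT}$ time, and we do not know the best possible value. The algorithm also relies on moving small clusters freely between locations. For this reason it does not cover $k$-supplier with hard assignment, or bounds attached to locations.

## Appendix A: Proof of Lemma 7

We first encode (P1) and (P2) as paths in a layered graph, and then search for a path that satisfies (P3).

**Signatures.** A piece $K$ has fewer than $2^{j(K)}/\delta$ clients. So a configuration has fewer than $1/\delta$ clusters, and their sizes lie in the first $M=\delta^{-1}(1+\log_2(1/\delta))$ classes from $2^{j(K)}$ onward. The *signature* of a configuration records the number of clusters in each class, the number of outliers, and the number of residual clients.

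We list all signatures of $K$, each with a witnessing configuration, in time $n^{O(1/\delta)}$. To do so, try all facilities and sizes for the clusters, test them by bipartite matching, and try all permitted numbers of outliers. For each level, we then compute all possible sums of signatures of the pieces of that level, adding one piece at a time. There are $n^{O(M)}$ such sums.

**The layered graph.** Number the classes $0,1,\dots,T$ in increasing order. The graph has one layer of arcs for each class. A state records the following integers, each at most $n$:

- the number of already chosen configuration clusters in each of the next $M$ classes;
- the sum of the fluid sizes chosen so far;
- the numbers of residual clients and of outliers chosen so far.

All of them are zero in the initial state.

An arc of layer $0$ chooses a sum of signatures for the pieces of level $0$. It also chooses the number of zeros, which is its *label*.

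An arc of layer $t\ge1$ chooses the number $y$ of fluid sizes in class $t$ and their sum. This sum can be any integer between $y$ times the least member of the class and $y$ times the greatest. The label of the arc is $y$ plus the recorded number of configuration clusters in class $t$. If $t$ is the last class of level $j$, the arc also chooses a sum of signatures for the pieces of level $j+1$, and it must satisfy (P2) for $j$.

A final state must satisfy (P1). The graph has size $n^{O(M)}$. A plan exists exactly when there is a path from the initial state to a final state, and a map from indices to classes that they accept, such that each class receives as many indices as its label.

**Matching the indices.** If some index accepts no class, there is no plan. Otherwise, index $i$ accepts an interval $[p_i,q_i]$ of classes. Renumber the indices so that $q_1\le\dots\le q_k$.

Let $v$ be a state before layer $a$, let $v'$ be a state after layer $b\ge a$, and let $0\le h\le k$. Define $\Pi(i,a,b,v,v',h)$ to be true if there are

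- a path from $v$ to $v'$, and
- a map from $\{i'\le i: a\le p_{i'}\le b\}$ to accepted classes in $[a,b]$,

such that the label of each layer equals the number of indices mapped to it, plus $h$ in the case of layer $b$.

For $i=0$, this is a reachability question with prescribed labels. If $p_i\notin[a,b]$, the value equals the value for $i-1$.

Otherwise, take a witness in which the class $t$ of index $i$ is as large as possible. Suppose that some $i'<i$ with $p_{i'}\le t$ is mapped to a class $t'>t$. Then $t'\le q_{i'}\le q_i$, so $i$ and $i'$ could exchange classes, contrary to the choice of $t$. Hence the indices with $p_{i'}\le t$ are mapped into $[a,t]$, and the others into $[t+1,b]$.

It follows that $\Pi(i,a,b,v,v',h)$ holds only if, for some $t\in[p_i,\min\{q_i,b\}]$, one of the following holds:

- $t=b$, $h<k$, and $\Pi(i-1,a,b,v,v',h+1)$ is true;
- $t<b$, and for some state $w$, both $\Pi(i-1,a,t,v,w,1)$ and $\Pi(i-1,t+1,b,w,v',h)$ are true.

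Conversely, either condition gives a witness by mapping $i$ to $t$.

The table has $n^{O(M)}$ entries, and each takes $n^{O(M)}$ time to compute. A plan exists exactly when $\Pi(k,0,T,v,v',0)$ is true for the initial state $v$ and some final state $v'$. Tracing back through the table and the stored configurations recovers the plan. ∎
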